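# Tree! And I Hardly Had to Look: Low Distortion Trees for Hyperbolic Metrics in Optimal Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree that approximates a metric exposes the hierarchy in the data and leads directly to a hyperbolic embedding. The TreeRep algorithm of Sonthalia and Gilbert builds a tree in $O(n^2)$ time. Its output is exact and has the fewest nodes when the metric is $0$-hyperbolic, but it has no global guarantee otherwise. We give an algorithm, TreeWalk, that keeps these properties and covers every $\delta$-hyperbolic metric. Given $\delta$, it returns a single tree whose maximum error is within a constant factor of the best possible and whose $\ell_p$-average error is $O(p\delta)$ for every $p$, independently of $n$. Its expected running time is $O(\Delta n\log_\Delta n)$, where $\Delta$ is a coarse analogue of the maximum degree. This is optimal, and it is $O(n\log n)$ for arbitrary points in a hyperbolic space of fixed dimension. The same tree can be computed in polylogarithmic parallel depth.

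## 1 Introduction

Data in phylogenetics, single cell biology and network analysis often come as distances that reflect an unknown hierarchy. Sonthalia and Gilbert [20] proposed fitting a tree to such distances and then, if coordinates are wanted, applying Sarkar's construction [19]. Their main theorem says that TreeRep runs in $O(n^2)$ time, can be parallelized, and recovers a tree metric exactly with the fewest nodes. For $\delta>0$, they bound only the error of a single step.

Other methods do have global guarantees. Gromov's tree [12] has maximum error $O(\delta\log n)$. Agarwala et al. [3] approximate the best maximum error within a factor of 3 in $O(n^2)$ time, and Houedry et al. [16] combine Gromov's construction with gradient descent. For the total error, Cohen-Addad et al. [9] give a constant factor approximation, while Yim and Gilbert [22] give a bound in terms of the four point violations. Most recently, Yim [21] proved that some tree has mean error at most $5\delta/2$ in the Gromov products.

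The algorithms in this line of work read the whole distance matrix. For exact tree metrics of maximum degree $\Delta$, however, $\Theta(\Delta n\log_\Delta n)$ queries are necessary and sufficient [15, 7, 4], and reconstruction can be done in parallel [2].

In this paper, we show that the running time of the exact case is attainable for all $\delta$, together with distortion bounds in every norm. To our knowledge, three things are new.

- We determine the complexity of approximating a $\delta$-hyperbolic metric by a tree, in terms of its size and its branching.
- One tree is both a constant factor approximation for the maximum error and has exponentially decaying error tails at scale $\delta$. We do not know an earlier proof that such a tree exists. The tails alone could be obtained by applying Abraham, Bartal and Neiman [1] to a visual metric, and for the mean alone [21] has a better constant.
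- This tree is computed in polylogarithmic depth with nearly optimal work.

Several of our tools are borrowed. Our nets are cover trees [5] with neighbor lists as in [13], built on Gromov products instead of distances. Jahanseir and Sheehy [17] insert points into net-trees in random order, and we charge neighboring pairs as they do. Our walk resembles that of Har-Peled, Raichel and Robson [14]. Counting records of a random order follows [8, 11], the parallel batches follow Blelloch, Fineman and Shun [6], and the query lower bound adapts Bastide and Groenland [4].

Section 2 fixes the definitions. Section 3 states the main theorem and describes the algorithm. Section 4 gives lower bounds and examples. The proofs are in Appendix A.

## 2 Preliminaries

**Problem 1.** Given query access to a metric $d$ on a set $X$ of $n$ points, quickly find a weighted tree $T$ containing $X$ whose path metric $d_T$ is close to $d$.

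As in [20], trees may have Steiner nodes and edges of weight zero. A distance query, an arithmetic operation (including rounding), and a dictionary operation each count as one step.

**Distortion.** We write $\operatorname{avg}$ for the average over pairs of distinct points, and $\|f\|_p=(\operatorname{avg}|f|^p)^{1/p}$. Let $\mathrm{OPT}=\inf_T\|d-d_T\|_\infty$.

**$\delta$-Hyperbolic Metrics.**

**Definition 1.** The Gromov product is $(x,y)_w=\frac12(d(w,x)+d(w,y)-d(x,y))$. The metric is $\delta$-hyperbolic if $(x,y)_w\ge\min\{(x,z)_w,(z,y)_w\}-\delta$ for all $w,x,y,z$.

Equivalently, the two largest of the three pairing sums $d(w,x)+d(y,z)$ of any quadruple differ by at most $2\delta$. Hence the least valid $\delta$ is at most $2\,\mathrm{OPT}$.

If $(z_{i-1},z_i)_w\ge r$ for $i=1,\dots,k$, then
$$(z_0,z_k)_w\ge r-\min\{\delta\lceil\log_2k\rceil,\ 3\,\mathrm{OPT}\}.\tag{2.1}$$
The first bound follows by halving the sequence [12]. The second holds because nothing is lost in a tree, and changing distances by $\epsilon$ changes products by at most $3\epsilon/2$. We set
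$$M=\min\{\delta\lceil\log_2n\rceil,\ 3\,\mathrm{OPT}\}.$$

**Branching.** The degree of a node counts the directions that separate there. We need a version that tolerates error.

**Definition 2.** For $\tau\ge0$, a set $S\subseteq X$ is a *$\tau$-fan* if there are $w\in X$ and $r\ge0$ such that, for all distinct $x,y\in S$,
$$r-20\tau\le(x,y)_w\le r\qquad\text{and}\qquad d(w,x)>r+2\tau.$$
The *branching number* $\Delta_\tau$ is the largest size of a $\tau$-fan, or 2 if that is larger.

For a tree metric, $\Delta_0$ is at most the larger of 2 and the maximum degree.

## 3 Tree Representation

**Theorem 1.** *Let $(X,d)$ be a $\delta$-hyperbolic metric on $n$ points, let $\tau\ge\delta$ be given, and write $\Delta=\Delta_\tau$. Without knowing $\Delta$, TreeWalk returns a random tree $T$ with the following properties.*

1. *If $\tau=\delta=0$, then $d_T=d$ and $T$ has the fewest possible nodes.*
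2. *In every run, $\ d-12\tau\le d_T\le d+4M+24\tau$.*
3. *If $\tau>0$, then $\ \mathbb E\,\operatorname{avg}\exp\big(|d_T-d|/(40\tau)\big)\le3$.*
4. *The expected running time is $O(\Delta n\log_\Delta n)$, and no run takes more than $O(n^2)$ steps.*
5. *With high probability, the same tree can be computed with $\Delta n\log^{O(1)}n$ work and $\log^{O(1)}n$ depth.*

**Remark 1.** If $\tau$ is within a constant factor of the least valid $\delta$, then part 2 gives $\|d-d_T\|_\infty=O(\mathrm{OPT})$. By part 3 and Markov's inequality, the average there is at most 6 with probability at least $1/2$. Since $y^p\le(p/e)^pe^y$ for $y\ge0$, we then have $\|d-d_T\|_p\le90p\tau$ for all $p\ge1$ at once.

**Remark 2.** Some knowledge of $\delta$ is necessary for subquadratic time (Proposition 2), but not for quadratic time. We use hyperbolicity only at one base point $w$. So we may take $\tau$ to be the largest loss that actually occurs in (2.1), which a maximum spanning tree gives in $O(n^2)$ time. This $\tau$ is at most $M$.

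TreeWalk has two stages. The first inserts the points in random order into a hierarchy of nets, which is accurate for most pairs. The second repairs the pairs that this hierarchy separates much too early. Assume for now that $\tau>0$.

**Levels.** Fix $w\in X$. Let $V=X\setminus\{w\}$, $h(x)=d(w,x)$, $s(x,y)=(x,y)_w$ and $\gamma=2\tau$. For $x,y\in V$, define
$$\eta(x)=\lfloor h(x)/\gamma\rfloor-1,\qquad \sigma(x,y)=\min\{\lfloor s(x,y)/\gamma\rfloor,\ \eta(x),\ \eta(y)\}.$$
Then $\sigma\ge-1$ and $\sigma(x,x)=\eta(x)$. Since $s(x,y)\le\min\{h(x),h(y)\}$,
$$\gamma\sigma\le s<\gamma(\sigma+2).\tag{3.1}$$
A *$t$-chain* is a sequence whose consecutive points have $\sigma\ge t$. By (2.1),
$$\text{the ends of a $t$-chain with at most four links have }\sigma\ge t-1.\tag{3.2}$$

**Nets.** Order $V$ uniformly at random as $x_1\prec x_2\prec\cdots$.

**Definition 3.** Put $b(x_1)=-\infty$. For every other $x$, put
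$$b(x)=\max\{\sigma(x,y):\ y\prec x,\ \sigma(x,y)>b(y)\},$$
and let $\operatorname{par}(x)$ be the earliest maximizer. The *net* at level $t\in\mathbb Z$ is
$$N_t=\{y:\ b(y)<t\le\eta(y)\}.$$
For $t\le\eta(x)$, let $\pi_t(x)$ be the first of $x,\operatorname{par}(x),\operatorname{par}^2(x),\dots$ with $b<t$. A point $y$ is *$t$-near* $x$ if $y\in N_t$ and $\sigma(x,y)\ge t-1$.

Note that $b(\operatorname{par}(x))<b(x)\le\min\{\eta(x),\eta(\operatorname{par}(x))\}$. Thus $\pi_t(x)\in N_t$ and $\pi_t(x)\preceq x$, and $\pi_j\circ\pi_t=\pi_j$ for $j\le t$.

**Lemma 1.**

1. *Distinct $y,z\in N_t$ have $\sigma(y,z)<t$.*
2. *If $\sigma(x,z)\ge t$, then a $t$-chain with at most three links joins $x$ to $\pi_t(z)$. In particular, $\pi_t(z)$ is $t$-near $x$.*
3. *Suppose that every $y\in S$ has $\eta(y)\ge t$ and $\sigma(x,y)\ge t-9$, and that distinct points of $S$ have $\sigma<t$. Then $|S|\le\Delta$.*

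**Placing a Point.** For $a\in N_t$, we keep two lists, restricted to the points inserted so far:
$$L(a,t)=\{y\in N_{t+1}\setminus\{a\}:\sigma(a,y)\ge t-2\},\qquad C(a,t)=\{y\in N_{t+1}\setminus\{a\}:\pi_t(y)=a\}.$$
Only nonempty lists are stored. The members of $L(a,t)$ that are later than $a$ are kept in order of arrival. To insert $x$, we need the sets
$$Q_t=\{y\in N_t:\ y\prec x,\ \sigma(x,y)\ge t-3\}.$$

> **Algorithm 1: Insert $x$.** Start with $a=x_1$.
>
> 1. *Walk.* Set $m=\min\{\sigma(x,a)+1,\eta(a)\}$. Scan in order the members of $L(a,m)$ later than $a$. At the first $y$ with $\sigma(x,y)\ge m$, set $a=y$ and repeat this step. If there is none, continue.
> 2. *Climb.* For $t=m+3,m+2,\dots$, let $a'=\pi_{t-3}(a)$. Take the points of $N_{t-2}$ in $L(a',t-3)\cup\{a'\}$, find their descendants in $N_t$ using the lists $C$, and select $Q_t$ from these. Stop once some $y\in Q_t$ has $\sigma(x,y)\ge t$. Set $b(x)=t$, and let $\operatorname{par}(x)$ be the earliest such $y$.
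> 3. *Update.* When $x\in N_t$ and $Q_{t+1}\neq\emptyset$, set $L(x,t)=Q_{t+1}$. When $x\in N_{t+1}$, append $x$ to $L(y,t)$ for each $y\in Q_t$ with $\sigma(x,y)\ge t-2$. If $b(x)<\eta(x)$, add $x$ to $C(\operatorname{par}(x),b(x))$.

A scan is likely to be long only at a level where the number of points around $x$ drops by a large factor. These factors multiply to a polynomial in $n$, which explains the base $\Delta$ of the logarithm.

**Lemma 2.** *Algorithm 1 is correct. Inserting all the points takes $O(\Delta n\log_\Delta n)$ expected steps, and $O(n^2)$ steps in the worst case.*

**Repairing the Hierarchy.** Two very close points can have different ancestors over many levels. We prevent this by making each tightly connected group follow the ancestors of one representative.

**Definition 4.** Let $H$ be the graph on $V$ whose edges are the pairs $\{x,\operatorname{par}(x)\}$, together with the pairs that lie in some $N_t$ and have $\sigma\ge t-2$. A *$t$-class* is a connected component of the subgraph formed by the edges with $\sigma\ge t$. Let $\rho_t(x)$ be the earliest point in the $t$-class of $x$, and put
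$$W=\max\{t-\sigma(x,\rho_t(x)):\ x\in V,\ t\le\eta(x)\},\qquad \ell=2W+1.$$
For $t\le\eta(x)$, the *label* of $x$ is
$$\lambda_t(x)=\pi_t(\rho_{t+\ell}(x)).$$
Let $u(x,y)$ be the largest $t\le\min\{\eta(x),\eta(y)\}$ such that $\lambda_j(x)=\lambda_j(y)$ for all $j\le t$.

Here $W\ge0$. The labels are well defined because every point in a $t$-class of size at least two has $\eta\ge t$. All labels at negative levels equal $x_1$, so $u\ge-1$.

To form $T$, take a segment $[0,h(x)]$ from $w$ to each $x$, and glue the segments of $x$ and $y$ along $[0,\gamma(u(x,y)+1)]$. Agreement of labels is transitive, so the result is a tree. It satisfies $d_T(w,x)=d(w,x)$ and
$$d_T(x,y)-d(x,y)=2\big(s(x,y)-\gamma(u(x,y)+1)\big).\tag{3.3}$$

**Lemma 3.** *Points with $\sigma\ge t$ lie in the same $(t-2)$-class, and $W\le\lceil M/\gamma\rceil$. After the insertions, $T$ can be built in $O(\Delta n+n\log n)$ expected steps, and $O(n^2)$ steps in the worst case.*

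To describe the error, fix $x\in V$. Let
$$B_t=\{x\}\cup\{y\in V:\sigma(x,y)\ge t\},$$
and let $v_t$ be the earliest point of $B_t$.

**Proposition 1.** *Let $y\in V\setminus\{x\}$ and $r=\sigma(x,y)$. Let $J$ be the number of $t<r$ with $v_t\ne v_{t+1}$. Then*
$$r-3-\min\{4J,2W\}\le u(x,y)\le r+2.$$

The term $W$ will give part 2 of Theorem 1, and the term $J$ will give part 3.

**Remark 3.** If only the maximum error matters, we can match the ratio of [3] up to an additive $O(\tau)$, in the same running time. Let $\kappa(x,y)$ be the last level at which $x$ and $y$ share a class. Lemma 3 and (3.2) give $\sigma-2\le\kappa\le\sigma+W+1$. Glue with $\kappa$ in place of $u$, and move each point onto a pendant edge of length $\gamma W/2$. By (3.1), the error is at most $\gamma(W+6)\le3\,\mathrm{OPT}+14\tau$.

**Parallel Insertion.** Points that arrive at comparable times rarely affect each other, so we can insert them in batches of doubling size.

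**Lemma 4.** *With high probability, $T$ can be computed with $\Delta n\log^{O(1)}n$ work and $\log^{O(1)}n$ depth.*

**Steiner Nodes.** The nodes of $T$ are the points of $X$ and the branch points of the glued tree. When $\tau=0$, we treat $\gamma$ as an infinitesimal. A level $\lfloor r/\gamma\rfloor+i$ is stored as the pair $(r,i)$, and pairs are compared lexicographically. Gluing at the level $(r,i)$ is done at depth $r$.

## 4 Optimality and Examples

**Tree Reconstruction.** The running time is optimal even if the input is an exact tree metric and large errors are allowed. Bastide and Groenland [4] proved such a bound for exact reconstruction when $n$ is large compared with the degree. We adapt their argument to the form we need.

**Theorem 2.** *Let $2\le k\le n/2$ and $A,\tau\ge0$. Suppose that a randomized algorithm achieves $\|d-d_T\|_\infty\le A$ with probability at least $2/3$ on every $n$-point tree metric with $\Delta_\tau\le k$. Then it makes $\Omega(kn\log_kn)$ expected queries on one of these metrics.*

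The input $\tau$ cannot be dropped, and the growth of the error with $p$ cannot be improved.

**Proposition 2.** *For all $A\ge0$ and $n\ge4$, there is an $n$-point tree metric $d_0$ with $\Delta_0=2$ and the following property. Any algorithm that has error at most $A$ with probability at least $2/3$ on every $2$-hyperbolic metric makes $\Omega(n^2)$ expected queries on $d_0$.*

**Proposition 3.** *For all $n\ge4$, $p\ge1$ and $\delta>0$, some $n$-point $\delta$-hyperbolic metric has $\|d-d_T\|_p=\Omega(\delta\min\{p,\log n\})$ for every tree $T$.*

**Points on the Hyperbolic Manifold.** The next result needs no assumption on the spacing or the diameter of the points.

**Corollary 1.** *For any $n$ points of $\mathbb H^k$, TreeWalk with $\tau=2$ runs in $2^{O(k)}n\log n$ expected time.*

**Unweighted Graphs.** Graphs of bounded degree can be reconstructed with $O(n\log n)$ distance queries if they have bounded chordality [4] or bounded treelength [18]. With randomization, bounded hyperbolicity is enough.

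**Corollary 2.** *Given $\delta$, a connected $\delta$-hyperbolic graph of maximum degree $D\ge2$ can be reconstructed exactly with $D^{O(1+\delta)}n\log n$ expected distance queries.*

## 5 Broader Impact

These results are theoretical, and we have not optimized the constants. They are most relevant when each distance is costly to obtain, as with sequence alignment. Like other methods for extracting hierarchies, they could also be used to infer social structure from personal data.

## A Proofs

We use one standard fact about random orders. In a fixed list of at most $n$ points, call an entry a *record* if it is earlier under $\prec$ than all entries listed before it. Position $i$ is a record with probability $1/i$, independently of the other positions. So there are $O(\log n)$ records, both in expectation and with high probability.

For fixed $x$, list $V$ with $x$ first and the rest by decreasing $\sigma(x,\cdot)$, breaking ties independently of $\prec$. Each $B_t$ is an initial segment of this list. Each $t$ with $v_t\ne v_{t+1}$ gives a record $v_t\in B_t\setminus B_{t+1}$.

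### A.1 Tree Representation Proofs

**Proof of Lemma 1.** For part 1, let $y\prec z$. If $\sigma(y,z)\ge t>b(y)$, then $b(z)\ge t$, a contradiction.

For part 2, first note that $\sigma(y,\pi_t(y))\ge t$ whenever $b(y)\le t\le\eta(y)$. Indeed, either $\pi_t(y)=y$, or $b(y)=t$ and $\pi_t(y)=\operatorname{par}(y)$.

We show by downward induction that a $t$-chain with at most two links joins $z$ to $\pi_t(z)$. The case $t=\eta(z)$ follows from the observation. For smaller $t$, the induction hypothesis and (3.2) give $\sigma(z,\pi_{t+1}(z))\ge t$. So $z,\pi_{t+1}(z),\pi_t(z)$ is a $t$-chain. Now prepend $x$ and apply (3.2).

For part 3, distinct $y,z\in S$ have $\gamma t-19\tau\le s(y,z)<\gamma t$ and $h(y)\ge\gamma t+2\tau$. So $S$ is a $\tau$-fan, with $r$ the largest of these products. ∎

**Proof of Lemma 2.** While inserting $x$, we consider only near points that precede $x$. By Lemma 1(2), if $y$ is $t$-near and $j\le t$, then $\pi_j(y)\preceq y$ is $j$-near.

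*Correctness of the walk.* We claim that $a$ is always the earliest $m$-near point. This holds for $x_1$. By the choice of $m$, the point $a$ is not $(m+1)$-near. Any $(m+1)$-near $y$ satisfies $y\succeq\pi_m(y)\succeq a$, and $\sigma(a,y)\ge m-2$ by (3.2). So the scan finds the earliest $(m+1)$-near point, if there is one.

This point is also the earliest near point at its new level $m'\ge m+1$, because $\pi_{m+1}$ maps each $m'$-near point to an $(m+1)$-near point that is no later. This proves the claim. When the walk stops, no level greater than $m$ has a near point.

*Correctness of the climb.* If $y\in Q_t$, then $\pi_{t-3}(y)$ is $(t-3)$-near. So $Q_t$ is empty for $t>m+3$. For $t\le m+3$, the point $a'$ is $(t-3)$-near, and
$$a',\ x,\ y,\ \pi_{t-1}(y),\ \pi_{t-2}(y)$$
is a $(t-4)$-chain. By (3.2), $\pi_{t-2}(y)\in L(a',t-3)\cup\{a'\}$. Thus all of $Q_t$ is found.

By Definition 3, $b(x)$ is the largest $t$ for which some earlier $y\in N_t$ has $\sigma(x,y)\ge t$. So the stopping rule is correct. The updates follow from the definitions of the lists.

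*Cost of the walk.* The value of $m$ strictly increases. Consider the scan at level $m$. Let $y^*$ be the point it finds, or $x$ if it finds none. By Lemma 1(2), $y^*\preceq z$ for all $z\in B_{m+1}$. The point $a$ and all rejected points precede $y^*$, and they lie in $B_{m-3}\setminus B_{m+1}$.

Let $Z_m$ count the points of $B_{m-3}\setminus B_{m+1}$ that precede all of $B_{m+1}$. By Lemma 1(3), $|L(a,m)|\le\Delta$. So the cost at level $m$ is $O(\min\{Z_m,\Delta\})$.

Put $g_m=|B_{m-3}|/|B_{m+1}|$. Then $\mathbb EZ_m\le g_m-1$ and $\prod_{m\in\mathbb Z}g_m=(n-1)^4$. Concavity of the logarithm gives $\min\{g-1,\Delta\}\le\Delta\ln g/\ln(1+\Delta)$ for $g\ge1$. Therefore
$$\sum_m\mathbb E\min\{Z_m,\Delta\}\le\frac{4\Delta\ln n}{\ln(1+\Delta)}.$$
In every run, $\sum_mZ_m\le4n$.

*Cost of the climbs and updates.* Each point touched while computing $Q_t$ is joined to $x$, through $a'$, by a $(t-5)$-chain with at most four links. So it lies in
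$$P_j=\{y\in N_j:\ y\prec x,\ \sigma(x,y)\ge j-6\}$$
for some $j\in\{t-2,t-1,t\}$. The cost for $x$ is thus $O\big(\sum_{j=b(x)-2}^{m+3}(1+|P_j|)\big)$, and $|P_j|\le\Delta$.

Since $m\le\eta(x)+1$, all but $O(1)$ of these $j$ satisfy $b(x)<j\le\min\{m,\eta(x)\}$. For such $j$, we have $x\in N_j$ and $P_j\ne\emptyset$. Up to $O(\Delta n)$, the total cost is therefore bounded by a multiple of the number of triples $(x,y,j)$ with $x,y\in N_j$ and $j-6\le\sigma(x,y)<j$.

Each pair occurs for at most six values of $j$. Charge the pair to a member $z$ with the larger $b$. The other member lies in $N_{b(z)+1}$ and has $\sigma(z,\cdot)\ge b(z)-5$. By Lemma 1(3), $z$ is charged for at most $\Delta$ pairs. So the total cost is $O(\Delta n)$ in every run. ∎

**Proof of Lemma 3.** Let $\sigma(x,y)\ge t$. Parent edges with $\sigma\ge t$ join $x$ to $\pi_t(x)$ and $y$ to $\pi_t(y)$. Both ancestors are $t$-near $x$. So they are equal, or they are joined by an edge of $H$ with $\sigma\ge t-2$. This proves the first claim.

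A $t$-chain with fewer than $n$ links joins $x$ to $\rho_t(x)$. So (2.1) gives $W\le\lceil M/\gamma\rceil$, and hence $\ell=O(\log n)$.

*Finding the classes.* The climbs find all edges of $H$, so there are $O(\Delta n)$ of them. For $x\ne x_1$, let $c(x)$ be the largest $t$ with $\rho_t(x)\ne x$, and let $q(x)=\rho_{c(x)}(x)$. Put $c(x_1)=-\infty$. Then
$$b(x)\le c(x)\le\eta(x),\qquad q(x)\prec x,\qquad c(q(x))<c(x).$$
We find a maximum spanning tree of $H$ by Prim's algorithm with Fibonacci heaps, and merge its edges in decreasing order. This gives $c$ and $q$ in $O(\Delta n+n\log n)$ steps.

*Finding $W$.* The representatives of $x$ are $x,q(x),q^2(x),\dots$, and each needs one query. Let $G_t$ be the set of points joined to $x$ by a $t$-chain of any length. These sets are nested and do not depend on $\prec$. The $t$-class of $x$ lies between $G_{t+2}$ and $G_t$.

So if $\rho_t(x)\neq\rho_{t+1}(x)$, then $G_t$ and $G_{t+3}$ have different earliest points. By counting records, $x$ has $O(\log n)$ representatives, in expectation and with high probability. It never has more than $n$.

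*Gluing.* For $t\le\eta(x)$, let $o_t(x)$ be the earliest point whose labels agree with those of $x$ through level $t$. There are three ranges of $t$.

- For $t\le c(x)-\ell$, the points $x$ and $q(x)$ have the same $\lambda_t$ and $o_t$.
- For $t>c(x)$, we have $\lambda_t(x)=x$. Then $o_t(x)=x$, because $\lambda_t(z)\preceq z$ for every $z$.
- On the remaining window of $\ell$ levels, $\lambda_t(x)=\pi_t(x)$. Following parents gives these labels in $O(\ell)$ steps.

Process the points in order, storing $\lambda_t(x)$ and $o_t(x)$ on each window. The starting value $o_{c(x)-\ell}(q(x))$ is available because $c(q(x))<c(x)$. Given $z=o_{t-1}(x)$, we have $o_t(x)=z$ if $\lambda_t(z)$ is defined and equals $\lambda_t(x)$. Otherwise, $o_t(x)$ is the first point to have produced the key $(z,t,\lambda_t(x))$, which we keep in a dictionary. The label $\lambda_t(z)$ is available because $o_{t-1}(z)=z$ forces $t-1>c(z)-\ell$.

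Finally, attach $x$ to the segment of $o_t(x)$ at depth $\gamma(t+1)$, where $t$ is the last level with $o_t(x)\ne x$. Sort the attachments on each segment. The gluing takes $O(n\log n)$ steps in all. ∎

**Proof of Lemma 4.** Suppose that a prefix $R$ of size $\mu$ has been inserted. Let $R'$ be the next $\mu$ points, or all that remain. For $x\notin R$, put
$$b_R(x)=\max\{\sigma(x,y):\ y\in R,\ \sigma(x,y)>b(y)\}\le b(x).$$
Call $x\in R'$ *pending* if $b_R(x)<\eta(x)$. The other points of $R'$ enter no net, and $R$ determines their parents.

Two pending points *conflict* if $\sigma(x,y)>\max\{b_R(x),b_R(y)\}$. They are *close* if $\sigma(x,y)\ge\max\{b_R(x),b_R(y)\}-2$. Inside $R'$, only conflicts affect $b$ and $\operatorname{par}$, and only close pairs enter the lists or $H$.

*Step 1: conflicts are sparse.* Fix $z\in V$ and a value $j$ taken by $\sigma$. Let $R_i$ be the prefix of size $i$, and let
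$$U_i=\{y\notin R_i:\ \sigma(z,y)\ge j,\ \sigma(z,y)>b_{R_i}(y)\}.$$
These sets decrease with $i$, and $U_i$ is determined by the first $i$ points. If $x_{i+1}\in U_i$ for some $i<\mu$, then $z\in R$ or $b_R(z)\ge j$. The probability that this never happens while $|U_\mu|>k$ is at most $(1-k/n)^\mu$.

There are at most $n^3$ choices of $(z,j)$. So with high probability, $|U_\mu|=O((n/\mu)\log n)$ whenever $z\notin R$ and $b_R(z)<j$. Given $R$, the batch $R'$ is a uniform subset of the remaining points. A Chernoff bound then gives $|U_\mu\cap R'|=O(\log n)$. Taking the least $j>b_R(z)$ shows that each $z$ has at most $D=O(\log n)$ conflicts.

Given the ordered prefix $R$ and the set $R'$, the order on $R'$ is uniform. The expected number of increasing conflict paths with $k$ edges is at most $nD^k/k!$. So with high probability they all have length $O(\log n)$. Once the conflicts are known, $O(\log n)$ rounds determine $b$ and $\operatorname{par}$ on $R'$.

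*Step 2: locating the batch in $R$.* Each $x\in R'$ walks and climbs in the structure for $R$. It reads each list in parallel and selects the earliest success. Let $m(x)$ be the level at which its walk ends. We continue its climb to level $b_R(x)-3$.

As in the proof of Lemma 2, the walk visits a level $m$ only if $v_{m-3}\ne v_{m+1}$. Next, let $b_R(x)<t\le m(x)$. Some point of $R$ is $t$-near $x$, so $v_{t-1}\in R$. Suppose that $v_{t-1}=v_t$. Then $b(v_t)<t$, since otherwise its parent would be an earlier point of $B_{t-1}$. This gives $b_R(x)\ge t$, a contradiction. Hence $v_{t-1}\neq v_t$.

By counting records, with high probability each $x$ visits $O(\log n)$ levels. Each level costs $O(\Delta)$ work.

*Step 3: finding the close pairs.* For $b_R(x)-3\le t\le m(x)$, each pending $x$ registers at the key $(\pi_t(a),t)$, where $a$ is the last point of its walk. It then examines all points registered at $(a'',t)$ for $a''\in Q_t\cap R$.

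Let $x,y$ be close. By (3.2) and Lemma 1(2),
$$m(y)\ge\min\{\sigma(x,y),m(x)-1\}-1\ge b_R(x)-3,$$
where we used $m(x)\ge b_R(x)$. The same holds with $x$ and $y$ exchanged. So both register at level $t=\min\{\sigma(x,y),m(x),m(y)\}$. The net point at which $y$ registers has $\sigma(x,\cdot)\ge t-2$. Thus $x$ examines $y$.

Conversely, suppose that $x$ examines $y$ at level $t$. Then $\sigma(x,y)\ge t-4$, $b_R(y)\le t+3$ and $\eta(y)\ge t-1$. The number $j=\min\{t+4,\eta(y)\}$ takes at most six values, and it satisfies
$$b_R(y)<j\le\eta(y),\qquad\sigma(x,y)\ge j-8.$$
Among the examined points with a given $j$, choose a maximal set with pairwise $\sigma<j$. By Lemma 1(3), it has at most $\Delta$ members. Every other such point conflicts with a member. So $x$ examines $O(\Delta\log n)$ points per level.

Registrations and list updates are done by parallel sorting, and there are $O(\log n)$ batches.

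*Step 4: the tree.* Borůvka's algorithm gives a maximum spanning tree of $H$ within the stated bounds. The single linkage dendrogram of a weighted tree can be computed with $O(n\log n)$ work and polylogarithmic depth [10]. After pointer doubling, each $\rho_t(x)$ and $\pi_t(x)$ takes $O(\log n)$ steps, and we find $W$ as in Lemma 3.

By Proposition 1, $u(x,y)$ lies in an interval of $O(\log n)$ levels determined by $\sigma(x,y)$. So two label sequences can be compared lexicographically in $O(\log^2n)$ steps. Sort the sequences. The Cartesian tree of the values of $u$ on consecutive pairs gives $T$. ∎

### A.2 Tree Approximation Proofs

Call a level $j<\eta(x)$ *quiet* if $v_{j-1}=v_{j+1}$.

**Lemma 5.** *If $j$ is quiet and $\sigma(x,z)\ge j+1$, then $\pi_j(z)=v_j$.*

**Proof.** Write $v=v_j$, so that $\sigma(x,v)\ge j+1$. If $b(v)\ge j$, then $\operatorname{par}(v)$ would be an earlier point of $B_{j-1}$. Hence $v\in N_j$.

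Let $a=\pi_{j+1}(z)$. By Lemma 1(2), a $(j+1)$-chain with at most four links runs from $v$ through $x$ to $a$. So $\sigma(v,a)\ge j$. Also, $a$ and $\pi_j(z)$ lie in $B_{j-1}$, so neither precedes $v$.

If $b(a)<j$, then $\pi_j(z)=a$, and $a=v$ by Lemma 1(1). Otherwise $b(a)=j$. Then $v\prec a$, and $v$ attains the maximum that defines $b(a)$. The earliest maximizer is $\pi_j(z)$, so it equals $v$. ∎

**Proof of Proposition 1.** For $t\le\min\{\eta(x),\eta(y)\}$, put $x'=\rho_{t+\ell}(x)$ and $y'=\rho_{t+\ell}(y)$. We have $x'=x$ if $t+\ell>\eta(x)$. Together with the definition of $W$, this gives
$$\sigma(x,x')\ge\min\{t+W+1,\ \eta(x)\}\ge t,\tag{A.1}$$
and likewise for $y$.

Take $t=u(x,y)$. By (A.1) and Lemma 1(2), the common label is $t$-near both $x$ and $y$. So $r\ge t-2$, which is the upper bound.

If the labels never disagree, then $u(x,y)=\min\{\eta(x),\eta(y)\}\ge r$. Otherwise they disagree at $t=u(x,y)+1$. Then $x'\ne y'$, so Lemma 3 gives $t+\ell>r-2$. That is,
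$$r-t\le2W+2.\tag{A.2}$$

By (A.1) and (3.2), both $x'$ and $y'$ have $\sigma(x,\cdot)\ge g$, where $g=\min\{t+W,r-1\}$. Suppose that some $j$ with $t\le j<g$ were quiet. Lemma 5 would give $\pi_j(x')=\pi_j(y')$, and hence equal labels at level $t$. So none of these levels is quiet.

At most $2J$ levels $j<r$ fail to be quiet. Thus $\min\{W,\ r-1-t\}\le2J$. In either case, (A.2) shows that $r-t\le\min\{4J,2W\}+2$. This is the lower bound. ∎

**Proof of Theorem 1.** Let $\tau>0$. Pairs containing $w$ have no error. For the other pairs, Proposition 1, (3.1) and (3.3) give
$$-12\tau\le d_T(x,y)-d(x,y)\le16\tau+8\tau\min\{2J,W\}.$$
Since $W\le M/(2\tau)+1$, part 2 follows.

For part 3, the same inequality gives $|d_T-d|\le16\tau(1+J)$. Since $e^{2/5}<3/2$,
$$\exp\big(|d_T-d|/(40\tau)\big)\le(3/2)^{1+J}.$$
Suppose that $y$ has position $k$ in the list for $x$. Then $|B_r|\ge k$, so $J$ is at most the number of records after position $k$. Hence
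$$\mathbb E\,(3/2)^J\le\prod_{i=k+1}^{n-1}\Big(1+\frac1{2i}\Big)\le\sqrt{\frac{n-1}{k}}.$$
Assign the unused position $k=1$ to the partner $y=w$. The average of the right side over $k=1,\dots,n-1$ is at most 2. This proves part 3.

Parts 4 and 5 follow from Lemmas 2, 3 and 4, because $\Delta+\log n=O(\Delta\log_\Delta n)$.

Now let $\tau=\delta=0$. The algorithm forms levels by adding integers to rounded Gromov products, and these integers are bounded in terms of $n$ alone. So the lexicographic run agrees with the ordinary run for every sufficiently small $\tau'>0$. For such $\tau'$, every $\tau'$-fan is a $0$-fan. Thus parts 4 and 5 hold.

Here $M=0$ and so $W=0$. By Proposition 1, $|u-\sigma|\le3$, so the first coordinate of $u(x,y)$ is $s(x,y)$. The segments are therefore glued at depth exactly $s(x,y)$, and $d_T=d$.

Every Steiner node of $T$ has degree at least three. It is classical that a tree metric has a unique realization with positive weights and this property. Any other realization reduces to it by contracting zero edges, pruning Steiner leaves, and suppressing Steiner nodes of degree two. So $T$ has the fewest nodes. ∎

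### A.3 Optimality and Example Proofs

**Proof of Theorem 2.** Let $g=\lfloor\log_k(n/2)\rfloor\ge1$ and $\nu=n-k^g\ge n/2$, and fix $\Lambda>\max\{2A,20\tau\}$. Take the complete $k$-ary tree of depth $g$ with edges of length $\Lambda$, and attach a ray at each leaf. The $k^g$ leaves belong to $X$. For $i=1,\dots,\nu$, choose a uniform address $f(i)\in[k]^g$, and place point $i$ at distance $i\Lambda$ along the ray at that leaf.

All Gromov products are multiples of $\Lambda$, so the products in a $\tau$-fan are equal. Hence $\Delta_\tau\le k$. A tree with error at most $A$ determines $d$, and so determines $f$.

Suppose that the expected number of queries is at most $Q/3$ on every such input. Stop the algorithm after $Q$ queries and fix its coins. We obtain a deterministic algorithm that identifies at least a third of the $k^{g\nu}$ maps $f$.

A distance query can be answered by asking, for $j=1,\dots,g$ in turn, whether two addresses share their first $j$ letters, and stopping at the first "no". Omit each question whose answer "yes" follows by transitivity from earlier answers for that $j$ and the known leaf addresses. For each $j$, we start with $\nu+k^j$ classes and end with at least $k^j$. So there are at most $g\nu$ answers "yes" and at most $Q$ answers "no".

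In this decision tree, give "yes" the weight $\theta=3/(2k)$ and "no" the weight $1-\theta$. The products of the weights along root-to-leaf paths sum to at most 1. Therefore
$$\tfrac13k^{g\nu}\theta^{g\nu}(1-\theta)^Q\le1.$$
Since $-\ln(1-\theta)\le2\theta$ for $\theta\le3/4$, we get $3Q/k\ge g\nu\ln(3/2)-\ln3$. So $Q=\Omega(kn\log_kn)$. ∎

**Proof of Proposition 2.** Let $d_0$ be the leaf metric of a trivalent tree whose pendant edges have length $A+1$ and whose inner edges have positive lengths summing to 1. For a pair $x,y$, change only $d_0(x,y)$, setting it to 1.

The result is a metric. It is within 1 of a star in which $x$ and $y$ coincide, so it is $2$-hyperbolic. No tree is within $A$ of both metrics. Hence, on $d_0$, the algorithm queries each pair with probability at least $1/3$. ∎

**Proof of Proposition 3.** We duplicate the points in the usual example for the tightness of Gromov's bound (see [22]). Let $k=\min\{n-1,\lfloor2^p\rfloor+1\}\ge3$. On $\{0,\dots,k\}$, put $d(0,i)=A$ and $d(i,j)=A+\delta\log_2|i-j|$ for distinct $i,j\ge1$, with $A$ large.

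This metric is $\delta/2$-hyperbolic at the base point 0. Changing the base point at most doubles the constant [12], so it is $\delta$-hyperbolic. Apply (2.1) to the sequence $1,\dots,k$. Every tree has error at least $\epsilon=\frac\delta6\log_2(k-1)$ on some pair.

Replace each point by at least $\lfloor n/(k+1)\rfloor$ copies, for a total of $n$ points, and add 2 to all distances between distinct points. This preserves $\delta$-hyperbolicity. For any tree, each choice of one copy per original point contains a pair with error at least $\epsilon$. Averaging over these choices shows that an $\Omega(k^{-2})$ fraction of all pairs have such an error. Since $k^{-2/p}\ge1/16$, the claim follows. ∎

**Proof of Corollaries 1 and 2.** Let $S$ be a $\tau$-fan with parameters $w,r$. Choose $r'\in(r+2\tau,\ r+2\tau+1]$ that is at most $d(w,x)$ for every $x\in S$. In the graph case, take $r'$ to be an integer. Let $x'$ be the point at distance $r'$ from $w$ on a geodesic to $x$.

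Since $(x,x')_w=r'$, (2.1) gives $|(x',y')_w-(x,y)_w|\le2\delta$. So for distinct $x,y\in S$,
$$4(\tau-\delta)<d(x',y')\le48\tau+2.$$
The space $\mathbb H^k$ is $1$-hyperbolic, so comparing volumes gives $\Delta_2=2^{O(k)}$. This proves Corollary 1.

For a graph, take $\tau=\delta+1$. The points $x'$ are distinct, so $\Delta_\tau\le D^{O(\tau)}$. Run TreeWalk. If $xy$ is an edge within $V$, then $|\eta(x)-\eta(y)|\le1$, and $\sigma(x,y)$ equals $t=\min\{\eta(x),\eta(y)\}$. As in Lemma 3, $\pi_t(x)$ and $\pi_t(y)$ are equal or are joined in $H$ by an edge with $\sigma\ge t-2$.

Query every pair with $|\eta(x)-\eta(y)|\le1$ whose ancestors at level $t=\min\{\eta(x),\eta(y)\}$ have this property. Such a pair has $\sigma(x,y)\ge t-3$ and $h(x),h(y)<\gamma(t+3)$, so $d(x,y)<12\gamma$. Hence there are at most $D^{O(\tau)}n$ such pairs. Together with the distances from $w$, these queries reveal every edge. ∎
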